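# Two Rules Suffice: Uniform Approximation and Stabilization by Dynamic Takagi–Sugeno Fuzzy Systems with Linear Rule Consequent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that continuous-time Takagi–Sugeno fuzzy systems with linear state-space consequents are universal approximators with only two rules and one premise variable. Given a continuous function with $r$ inputs and $m$ outputs on a cube, an error bound, and a bound on the rate of change of the inputs, we construct a two-rule system that follows the function for all time after an arbitrarily short transient. It does so from a set of initial states with nonempty interior. Its state dimension is $O(r+m)$, independently of the function and the accuracy. The same consequents serve for all continuous fuzzy sets and generalized defuzzifiers that distinguish the two rules by a given margin. It follows that a plant that is globally asymptotically stabilizable by continuous state feedback is semiglobally practically stabilizable by a two-rule controller. If the plant is continuously differentiable and the given closed loop has a Hurwitz linearization, the plant state can be driven to zero exponentially. Two rules, unequal consequent slopes, and a state dimension linear in $r$ are all necessary. No bound on the size of the coefficients is claimed.**

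## I. Introduction

A Takagi–Sugeno (TS) fuzzy system [1] blends finitely many linear laws, one for each rule. The number of rules is the usual measure of its complexity, and the growth of this number is a main obstacle in fuzzy control and modeling. Ying [2] proved that TS systems with linear rule consequent are universal approximators for very general fuzzy sets, AND operators and defuzzifiers. His construction uses $(2N+1)^r$ rules for $r$ inputs, where $N$ grows with the accuracy. He asked how many rules are really needed. His motivation was to know which controllers, and which models of dynamical systems, can be built from such rules.

Later work suggests that the number of rules must be unbounded. Sharper sufficient conditions are known [3], and hierarchical or Kolmogorov–Arnold rule bases make the count polynomial in $r$ at a fixed resolution [4], [5]. The resolution still has to grow with the accuracy. Moser [6] proved that memoryless Sugeno controllers with a bounded number of rules are nowhere dense; see also [7]. The theory of universal fuzzy models and controllers [8]–[10] covers wide classes of nonlinear plants, but with a number of rules that depends on the plant.

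TS models and controllers need not be memoryless, however. Their consequents are commonly linear state equations [11]. In the present paper we show that, in this setting, the exact number of rules needed for universality is two. We prove the following.

1. Two rules with one premise variable approximate any continuous function of bounded, rate-limited inputs. The approximation is uniform over infinite time after a short transient, and it tolerates small errors in the initial state and in the equations.
2. The rules are not traded for a growing number of states. An order $O(r+m)$ suffices for every function with $r$ inputs and $m$ outputs and for every accuracy.
3. Two-rule systems are universal models and universal semiglobal state feedback controllers, in the sense of Theorems 3 and 4.
4. Neither the number of rules nor the linear growth of the order in $r$ can be improved. The consequents must also have different slopes, whereas all the consequents constructed in [2] have the same slopes.

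Related results exist outside fuzzy theory. Bilinear systems and Volterra filters approximate input–output maps on finite intervals or under fading memory, with a dimension that grows with the accuracy [12], [13]. One nonlinear node can emulate a neural network if delay lines and externally supplied modulation are available [14], [15]. Our systems are finite dimensional and time invariant, so their single membership degree must also generate and stabilize the modulation.

We borrow several ideas. Oscillators of different frequencies interact through a common medium in [16]. Our premise variable works like a delta-sigma modulator [17]. Averaging and separation of time scales are standard [18]. Universal formulas and differential equations of fixed size appear in [19]–[21]. We use their device of storing a table in one real parameter, together with the clocked assignments of [22]. To our knowledge, the two-rule realization and its consequences are new.

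## II. Configuration of Two-Rule Dynamic TS Fuzzy Systems

For a real or complex vector, $|\cdot|$ denotes the largest modulus of a coordinate. After scaling, the input $x(t)$ lies in the cube $[-1,1]^r$. It has *rate* $R$ if $|x(t)-x(t')|\le R|t-t'|$.

The state is $\xi\in\mathbb R^n$, and $n$ is the *order* of the system. The last coordinate of $\xi$, denoted by $z$, is the only premise variable. For $j=1,2$, Rule #$j$ is

$$\text{IF } z \text{ is } \mathcal F_j \text{ THEN } \dot\xi=L_j(\xi,x)=A_j\xi+B_jx+c_j .$$

The output is $y=C\xi+Dx+d\in\mathbb R^m$ in both rules. No AND operator is needed.

The membership functions $\mu_1,\mu_2$ of $\mathcal F_1,\mathcal F_2$ are continuous and have no common zero. The generalized defuzzifier [23] with parameter $0<\alpha<\infty$ gives

$$\dot\xi=\frac{\mu_1^\alpha L_1+\mu_2^\alpha L_2}{\mu_1^\alpha+\mu_2^\alpha}
=\frac{L_1+L_2}{2}+\sigma(z)\frac{L_2-L_1}{2},\qquad
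\sigma=\frac{\mu_2^\alpha-\mu_1^\alpha}{\mu_1^\alpha+\mu_2^\alpha}. \tag{1}$$

The centroid defuzzifier is the case $\alpha=1$. We say that the premises have *margin* $\kappa\in(0,1]$ if

$$\sigma(-1)\le-\kappa,\qquad \sigma(1)\ge\kappa. \tag{2}$$

Nothing else is assumed about their shapes. The usual triangular pair on $[-1,1]$, continued by constants, has margin 1 for every $\alpha$. Two Gaussian sets centered at $-1$ and $1$ have a positive margin.

The right side of (1) is continuous and grows at most linearly, so solutions exist for all time. They may fail to be unique, and our statements apply to all of them.

*Definition 1:* A continuous map $G:[-1,1]^r\to\mathbb R^m$ is *approximable with order $n$* if the following holds for all $\varepsilon>0$ and $\kappa\in(0,1]$. There are a state space of dimension at most $n$, an output map, a compact set $K$ with nonempty interior, and a number $Q$. For all $R,\tau>0$ there are then two consequents such that

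$$|\xi(t)|\le Q\quad(t\ge0),\qquad |y(t)-G(x(t))|<\varepsilon\quad(t\ge\tau) \tag{3}$$

for all premises with margin $\kappa$, all inputs of rate $R$, and all $\xi(0)\in K$. Moreover, there is $\delta_0>0$ such that (3) remains true when any measurable disturbance bounded by $\delta_0$ is added to (1).

The bound $Q$ and the output map do not depend on $R$ and $\tau$. This will allow us to close feedback loops.

## III. The Two-Rule Dynamic TS Fuzzy Systems as Universal Approximators

We use a class of auxiliary systems, called networks, and proceed in three steps. We first realize networks by two rules. We then show that networks compute polynomials. Finally, we show that networks of order $O(r+m)$ compute all continuous functions.

A *network* has complex states $Z_k,H_k$, $1\le k\le\nu$, and a real state vector $s$. Its equations are

$$\begin{aligned}
\dot Z_k&=Z_k\,a_k(s,x),\\
\dot H_k&=-\gamma_kH_k+Z_k\,b_k(s,x),\\
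\dot s&=\ell\big(s,\;x,\;(|Z_k|^2)_k,\;(\operatorname{Re}\bar Z_kH_k)_k\big).
\end{aligned} \tag{4}$$

Here $a_k,b_k,\ell$ are real affine maps and the $\gamma_k$ are real constants. The output is affine in $(s,x)$. The order is the real dimension $4\nu+\dim s$.

*Definition 2:* Consider a system $\dot\chi=F(\chi,x)$ with $F$ locally Lipschitz and with an output $y$ affine in $(\chi,x)$. Let $G$ be continuous on a compact set $X$. The system *settles to $G$ on $X$ within $\varepsilon$* if there are a time $T>0$ and a nonempty compact set $K$, called a *trap*, with the following property. For every constant input $x\in X$ and every $\chi(0)\in K$, the solution exists on $[0,2T]$, and

$$\chi(T)\in\operatorname{int}K,\qquad |y(t)-G(x)|<\varepsilon\quad(T\le t\le2T). \tag{5}$$

This condition involves only constant inputs and finite time. The first lemma extends it to slow inputs, perturbed equations and arbitrarily long times.

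*Lemma 1:* For a system as in Definition 2, there are $Q\ge1$ and $\delta>0$ with the following property. Let $\chi$ and $x$ be continuous on an interval $[0,t_1]$, with $\chi(0)\in K$, $|\chi|\le Q$ and $x(t)\in X$. Suppose that

$$|x(t)-x(t')|\le\delta,\qquad
\Big|\chi(t)-\chi(t')-\int_{t'}^{t}F(\chi,x)\Big|\le\delta \tag{6}$$

whenever $0\le t-t'\le 2T$. Then, on $[0,t_1]$,

$$|\chi|<Q,\qquad \chi(jT)\in\operatorname{int}K\ \ (j\ge1),\qquad |y(t)-G(x(t))|<\varepsilon\ \ (t\ge T).$$

*Proof:* By continuous dependence, the solutions in Definition 2 form a compact family. Choose $Q\ge 1$ larger than their maximum norm on $[0,2T]$. By compactness, this bound and both conditions in (5) hold with a uniform positive slack. Let $\Lambda$ be a Lipschitz constant of $F$ on $\{|\chi|\le Q\}\times X$.

Suppose that $\chi(jT)\in K$. On $[jT,(j+2)T]\cap[0,t_1]$, compare $\chi$ with the exact solution that starts at $\chi(jT)$ and has the constant input $x(jT)$. By Gronwall's inequality they differ by at most $(1+2T\Lambda)e^{2T\Lambda}\delta$. Since $G$ is uniformly continuous, a small $\delta$, independent of $j$, makes all the resulting errors smaller than the slack. Induction on $j$ completes the proof. ■

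In particular, if (6) holds as long as $|\chi|\le Q$, then $|\chi|$ never reaches $Q$.

To *accelerate* a system by $\lambda>0$ is to multiply its right side by $\lambda$. This replaces $T$ by $T/\lambda$ and leaves $K$, $Q$, $\delta$ and the output map unchanged. Acceleration preserves the class of networks and the class of two-rule systems.

The next lemma is the main step. One scalar signal carries all the products in (4), each on its own frequency.

*Lemma 2:* Suppose that a network of order $n$ settles to $G$ on $[-1,1]^r$ within $\varepsilon$, with trap $K$. Then, for this $\varepsilon$ and every $\kappa$, the requirements of Definition 1 are met by two-rule systems of order $n+1$ with initial set $K\times[-1,1]$.

*Proof:* Take $T,Q,\delta$ from Lemma 1. Put $M=(2\nu Q+2)/\kappa$ and $v=M\sigma(z)$. For $\omega\ge1$, consider

$$\begin{aligned}
\dot\zeta_k&=\mathrm ik\omega\,\zeta_k+v\,a_k(s,x),\\
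\dot\eta_k&=(\mathrm ik\omega-\gamma_k)\eta_k+v\,b_k(s,x),\\
\dot s&=\ell\big(s,\;x,\;(v\operatorname{Re}\zeta_k)_k,\;(v\operatorname{Re}\eta_k)_k\big),\\
\dot z&=\omega^2\Big(2\sum_k\operatorname{Re}\zeta_k-v\Big),
\end{aligned} \tag{7}$$

with the output of the network. The right side is affine in $v$, and for fixed $v$ it is affine in the state and the input. Hence (7) has the form (1). Its two consequents are obtained by setting $v=-M$ and $v=M$.

Assume first that $x$ has rate $\delta/(2T)$. Put

$$Z_k=e^{-\mathrm ik\omega t}\zeta_k,\qquad H_k=e^{-\mathrm ik\omega t}\eta_k,\qquad \chi=(Z,H,s),$$

and work on an interval $[0,t_1]$ on which $|\chi|\le Q$. By (2) and the choice of $M$, we have $\dot z\le-2\omega^2$ at $z=1$ and $\dot z\ge2\omega^2$ at $z=-1$. Thus $|z|\le1$.

In the new variables, (7) reads

$$\dot\chi=F_0(\chi,x)+vF_1(\omega t,\chi,x),\qquad v=U(\omega t,\chi)-\omega^{-2}\dot z,$$

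where

$$U(\varphi,\chi)=\sum_k\big(e^{\mathrm ik\varphi}Z_k+e^{-\mathrm ik\varphi}\bar Z_k\big).$$

Here $F_0$ is affine, and $F_1$ is a trigonometric polynomial in $\varphi$ with coefficients affine in the real coordinates of $(\chi,x)$. Neither depends on $\omega$. Since $|v|\le M$, the curve $\chi$ has a Lipschitz constant independent of $\omega$ and $\sigma$.

By orthogonality, the means over $\varphi$ of

$$Ue^{-\mathrm ik\varphi},\qquad U\operatorname{Re}(e^{\mathrm ik\varphi}Z_k),\qquad U\operatorname{Re}(e^{\mathrm ik\varphi}H_k)$$

are $Z_k$, $|Z_k|^2$ and $\operatorname{Re}\bar Z_kH_k$, respectively. Therefore the mean of $F_0+UF_1$ is the right side $F$ of (4). For $0\le t-t'\le2T$,

$$\chi(t)-\chi(t')-\int_{t'}^tF=\int_{t'}^t(F_0+UF_1-F)-\omega^{-2}\int_{t'}^t\dot z\,F_1. \tag{8}$$

The first integrand on the right is a finite sum of terms $e^{\mathrm ij\omega t}g_j(t)$ with $j\ne0$, where the $g_j$ are uniformly bounded and uniformly Lipschitz. Integration by parts shows that its integral is $O(1/\omega)$. In the second term, $|z|\le1$, $F_1$ is bounded, and $dF_1/dt=O(\omega)$. Integration by parts shows that this term is also $O(1/\omega)$. The constants do not depend on $\sigma$, $x$ or $t_1$.

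Fix $\omega$ so that (8) is at most $\delta/2$. A disturbance bounded by $\delta_0\le1$ preserves $|z|\le1$ and adds $O(\delta_0)$ to (8). Hence (6) holds for small $\delta_0$, and Lemma 1 gives (3) with $\tau=T$.

For general $R$ and $\tau$, accelerate (7) by any $\lambda\ge\max(2TR/\delta,\,T/\tau)$. ■

We turn to the second step. For a continuous map $G:\mathbb R^r\to\mathbb R^m$, let $\operatorname{ord}(G)$ be the least $n$, possibly infinite, with this property: for every compact $X$ and every $\varepsilon>0$, some network of order at most $n$ settles to $G$ on $X$ within $\varepsilon$.

*Lemma 3:* Affine maps have order zero, and

- a) $\operatorname{ord}\big((G_1,G_2)\big)\le\operatorname{ord}(G_1)+\operatorname{ord}(G_2)$;
- b) $\operatorname{ord}(G_2\circ G_1)\le\operatorname{ord}(G_1)+\operatorname{ord}(G_2)$;
- c) the product $(a,b)\mapsto ab$ has order at most 6.

*Proof:* An affine map needs no state. For a), accelerate one network so that both have the same $T$, and take the product of the traps.

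For b), choose $\varepsilon_1>0$ such that $|y_1-G_1(x)|<\varepsilon_1$ and $x\in X$ imply $|G_2(y_1)-G_2(G_1(x))|<\varepsilon/2$. Take a network that settles to $G_1$ on $X$ within $\varepsilon_1$, with time $T$. On $[0,2T]$, its outputs from the trap lie in a compact set $X_2$ and have a common rate.

Feed these outputs to a network that settles to $G_2$ on $X_2$ within $\varepsilon/2$. Accelerate the second network until its time divides $T$ and its input satisfies (6). The cascade has the form (4). By Lemma 1 it settles to $G_2\circ G_1$ within $\varepsilon$, with the product trap.

For c), choose a constant $h$ such that $\hat a=a+h\ge1$ on $X$. Use the network

$$\begin{aligned}
\dot Z&=Z(\hat a-p), & \dot p&=|Z|^2-p,\\
\dot H&=Zb-H, & \dot q&=\operatorname{Re}\bar ZH-q,\qquad y=q-hb.
\end{aligned} \tag{9}$$

If $Z(0)\neq0$, the argument $\theta$ of $Z$ is constant, and $\rho=|Z|^2$ satisfies $\dot\rho=2\rho(\hat a-p)$. The function

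$$V=\rho-\hat a-\hat a\ln(\rho/\hat a)+(p-\hat a)^2$$

has compact sublevel sets in $\{\rho>0\}$, and $\dot V=-2(p-\hat a)^2$. By LaSalle's invariance principle [18], $V$ decreases to zero. By Dini's theorem, the convergence is uniform on compact sets of initial states and inputs.

The stable linear equations for $H$ and $q$ now give

$$(Z,p,H,q)\to\big(\sqrt{\hat a}\,e^{\mathrm i\theta},\ \hat a,\ \sqrt{\hat a}\,b\,e^{\mathrm i\theta},\ \hat ab\big)$$

with the same uniformity. Thus $y\to ab$. For every sufficiently large $\Lambda$, these limits form a compact subset of the interior of

$$K=\{\Lambda^{-1}\le|Z|\le\Lambda,\ \ |p|,|H|,|q|\le\Lambda\}. \tag{10}$$

Hence (5) holds for large $T$. ■

*Theorem 1:* A polynomial map that can be evaluated with $\nu$ multiplications and any number of affine operations is approximable with order $6\nu+1$. The initial set can be chosen to contain any given compact set of states of (7) on which $|z|\le1$ and all $\zeta_k\ne0$.

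*Proof:* Apply Lemmas 3 and 2. The trap is a product of sets (10), and each $\Lambda$ may be as large as we wish. ■

With the Weierstrass theorem, this already proves that two rules are universal, but the order may grow with the accuracy. The third step removes this growth by using feedback.

*Lemma 4:* Suppose that a system $\dot w=F(w,x)$, $w\in\mathbb R^l$, settles to $G$ on $X$ within $\varepsilon$, and that $\operatorname{ord}(F)<\infty$. Then a network of order at most $l+\operatorname{ord}(F)$ also does.

*Proof:* Let $K,T,Q,\delta$ belong to the given system. Take a network, with state $\chi$ and output $\hat F$, that settles to $F$ on $\{|w|\le Q\}\times X$ within $\delta/(4T)$. Let $K',T',Q',\delta'$ belong to it. Let $R$ bound both $|F|$ and $|\hat F|$ when $|w|\le Q$, $|\chi|\le Q'$ and $x\in X$.

Accelerate this network until $T'$ divides $T$ and $2RT'\le\min(\delta',\delta/2)$. Then append the equation $\dot w=\hat F$. The result is a network.

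Start it in $K\times K'$ with a constant input. As long as $|w|\le Q$ and $|\chi|\le Q'$, the signal $(w,x)$ has rate $R$, so Lemma 1 applies to $\chi$. On any interval of length at most $2T$, it follows that

$$\int|\hat F-F|\le 2RT'+2T\cdot\frac{\delta}{4T}\le\delta.$$

Hence Lemma 1 also applies to $w$. Neither bound is ever reached, and (5) holds with the trap $K\times K'$. ■

As a first application, consider

$$\dot w=(a-w)(a+w)+\beta^2,\qquad\beta>0.$$

It settles to $\sqrt{a^2+\beta^2}$ within any error, with a trap $[\beta/2,\Lambda]$. Since $\beta$ is arbitrary, $|a|$ and $a_+=\max(a,0)$ have order at most 7.

*Lemma 5:* Let $F(w,x)$, $w\in\mathbb R^l$, be locally Lipschitz, and suppose that all solutions of $\dot w=F(w,x)$ with constant $x$ exist for all $t\ge0$. Let $\Phi(x)=w(1)$, where $w(0)=0$. Then

$$\operatorname{ord}(\Phi)\le\operatorname{ord}(F)+20\,l+C_1,$$

where $C_1$ is an absolute constant.

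*Proof:* Introduce a complex clock and three gates,

$$\dot\psi=2\pi\mathrm i\psi+(1-|\psi|^2)\psi,\qquad
g_j=\beta\big(\operatorname{Re}(e^{-2\pi\mathrm ij/3}\psi)-\tfrac12\big)_+,\quad j=1,2,3.$$

On the unit circle the clock has period one, and the gates are positive during three consecutive thirds of the period. Choose $\beta$ so that each gate has integral one over a period. Add the equations

$$\dot w=-\lambda g_1w+g_2F(w,x),\qquad \dot y=\lambda g_3(w-y). \tag{11}$$

The whole system has dimension $2l+2$. By Lemma 3, its right side has order at most $\operatorname{ord}(F)+18l+O(1)$, independently of $\lambda$. By Lemma 4, it suffices to show that it settles to $\Phi$ on $X$ within $\varepsilon$ when $\lambda$ is large.

Let $\Lambda-1$ bound the solutions of $\dot w=F(w,x)$, $w(0)=0$, for $0\le t\le1$ and $x\in X$. Start with $|\psi|=1$ and $|w|,|y|\le\Lambda$. The first gate opens at some time $t_0\in[0,1)$. At that time $w$ and $y$ are bounded independently of $\lambda$.

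During the next period, the first gate multiplies $w$ by $e^{-\lambda}$. The second moves $w$ along the flow of $F$ for unit time, to $\Phi(x)+o(1)$. The third multiplies $y-w$ by $e^{-\lambda}$ while $w$ is constant. Here $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in $x$ and the initial state. The following periods repeat these operations. Thus, for large $\lambda$,

$$|y-\Phi(x)|<\varepsilon,\qquad |w|<\Lambda,\qquad|y|<\Lambda\qquad(2\le t\le4).$$

Fix such a $\lambda$. By continuous dependence, these strict inequalities persist when $\psi(0)$ lies in a thin closed annulus around the unit circle. The clock maps this annulus into its interior. Its product with $\{|w|,|y|\le\Lambda\}$ is therefore a trap with $T=2$. ■

The map $\Phi$ is again locally Lipschitz. Applying Lemma 5 to $\dot w=a(w+1)$ and to $\dot w=\mathrm ia(w+1)$ shows that $\exp$ and $\cos$ have finite order. Applying it to $\dot\theta=1$, $\dot I=\phi(\theta,x)$ shows that

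$$\operatorname{ord}\Big(\int_0^1\phi(\theta,\cdot)\,d\theta\Big)\le\operatorname{ord}(\phi)+20(m+1)+C_1 \tag{12}$$

for every locally Lipschitz $\phi$ with values in $\mathbb R^m$.

*Theorem 2 (Universal Approximation Theorem):* There is an absolute constant $C_0$ such that every continuous map $G:[-1,1]^r\to\mathbb R^m$ is approximable, in the sense of Definition 1, by two-rule systems of order $C_0(r+m)$.

*Proof:* By Lemma 2, it suffices to find, for every $\varepsilon>0$, a map $\hat G$ with $|\hat G-G|<\varepsilon$ on the cube and $\operatorname{ord}(\hat G)=O(r+m)$, with an absolute implied constant.

For $0<\beta<1/2$, let $k_\beta(t)$ be the multiple of $(\cos2\pi t-\cos2\pi\beta)_+$ that has integral one over a period. Put

$$S(t)=t\int_0^1k_\beta(t\theta)\,d\theta-\frac12 .$$

Then $S(t)=\lfloor t\rfloor$ whenever $t$ is at distance at least $\beta$ from the integers. By Lemma 3 and (12), $\operatorname{ord}(S)$ is bounded independently of $\beta$.

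Let $A>0$ bound $|G|$. Choose $N$ so that $|G(x)-G(x')|<\varepsilon/3$ when $|x-x'|\le1/N$. For $j_1,\dots,j_r\in\{0,\dots,2N\}$, denote the grid point $(j_i/N-1)_i$ by $x^{(J)}$, where $J=\sum_i(2N+1)^{i-1}j_i$.

Since $e$ is transcendental, the numbers $e^J$ are linearly independent over the rationals. Kronecker's theorem [24] states that a line with rationally independent direction numbers is dense in the torus. Hence there are real numbers $\vartheta_1,\dots,\vartheta_m$ such that

$$\big|A\cos(\vartheta_le^J)-G_l(x^{(J)})\big|<\varepsilon/3\qquad\text{for all } J \text{ and } l .$$

Define

$$J(\theta,x)=\sum_{i=1}^r(2N+1)^{i-1}S\big(N(x_i+1)+\theta\big),\qquad
\hat G_l(x)=A\int_0^1\cos\big(\vartheta_le^{J(\theta,x)}\big)\,d\theta .$$

Fix $x$ in the cube. Outside a set of $\theta$ of measure at most $2r\beta$, the number $J(\theta,x)$ is the index of a grid point within $1/N$ of $x$. Therefore

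$$|\hat G(x)-G(x)|\le 2\varepsilon/3+4Ar\beta<\varepsilon$$

for small $\beta$.

The formula for $\hat G$ uses $r$ copies of $S$, one exponential, $m$ cosines, one vector integral, and affine operations. By Lemma 3 and (12), its order is $O(r+m)$, independently of $N$, $\beta$, $A$ and the $\vartheta_l$. ■

## IV. The Two-Rule Systems as Fuzzy Models and Controllers

Linear equations can be appended to both consequents without adding a rule. Theorem 2 therefore gives models of dynamical systems. No stability or fading memory assumption is needed.

*Theorem 3 (Universal Models):* Let $f:[-1,1]^l\times[-1,1]^r\to\mathbb R^l$ be continuous, and let $\varepsilon,R>0$ and $\kappa\in(0,1]$. There are a two-rule system of order $O(l+r)$ with state $(w,\xi)$, a compact set $K$ with nonempty interior, and a time $\tau\le\varepsilon$, such that

$$|w(t)-w(0)|\le\varepsilon\quad(t\le\tau),\qquad |\dot w-f(w,x)|<\varepsilon\quad(t\ge\tau).$$

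This holds for all premises with margin $\kappa$, all inputs of rate $R$, and all $\xi(0)\in K$, for as long as $w$ stays in $[-1,1]^l$.

*Proof:* Apply Theorem 2 to $f$ with input $(w,x)$, and append $\dot w=y$. Let $R'\ge\max(R,1)$ bound $|y|$ when $|\xi|\le Q+1$. This bound is available before the rate and the transient time are chosen. Choose them to be $R'$ and $\tau=\varepsilon/R'$. As long as $|\xi|\le Q+1$, the input $(w,x)$ has rate $R'$, so (3) holds. In particular, $|\xi|$ never exceeds $Q$. ■

For control, consider a plant $\dot x=f(x,u)$ with measured state $x\in\mathbb R^r$ and control $u\in\mathbb R^m$. The fuzzy controller has input $x$ and output $u$.

*Theorem 4 (Universal Controllers):* Let $f$ be continuous, and suppose that a continuous feedback $u=G(x)$ makes the origin globally asymptotically stable. Let $X_0\subset\mathbb R^r$ be compact, and let $\kappa\in(0,1]$.

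- a) For every $\varepsilon>0$, there is a two-rule controller of order $O(r+m)$ for which the closed-loop solutions are bounded and $|x(t)|\le\varepsilon$ for all large $t$.
- b) Suppose also that $f$ is continuously differentiable, that $G$ is differentiable at $0$ with $G(0)=0$, and that the Jacobian $A$ of $f(x,G(x))$ at $0$ is Hurwitz. Then there is a two-rule controller of order $O(rm)$ for which the closed-loop solutions are bounded and $x(t)$ and $u(t)$ tend to zero exponentially.

Both statements hold for all premises with margin $\kappa$, all $x(0)\in X_0$, and all initial controller states in a compact set with nonempty interior.

*Proof:* By Kurzweil's converse theorem [25], there is a smooth, positive definite, proper function $V$ with $\nabla V\cdot f(x,G(x))<0$ for $x\ne0$. Choose $0<V_0<V_1$ such that

$$\{V\le V_0\}\subset\{|x|\le\varepsilon\},\qquad X_0\subset\{V\le V_1\},$$

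and put $X=\{V\le V_1+1\}$. After scaling, $X$ lies in the cube. By compactness there is $\varepsilon_1\in(0,1]$ such that $\nabla V\cdot f(x,u)$ has a negative upper bound on the set

$$V_0\le V(x)\le V_1+1,\qquad |u-G(x)|\le\varepsilon_1 .$$

a) Apply Theorem 2 to $G$ with error $\varepsilon_1$. Let $R$ bound $|f(x,u)|$ for $x\in X$ and $|\xi|\le Q+1$. Choose $\tau$ so small that $V$ increases by less than one during time $\tau$ along any curve of rate $R$ in $X$. As in Theorem 3, (3) holds as long as $x\in X$. After time $\tau$, $V$ decreases at a uniform rate whenever $V\ge V_0$. Thus $x$ never leaves $X$, and it eventually enters and remains in $\{V\le V_0\}$.

b) We need an approximation error that vanishes with $x$. Write $G(x)=\mathcal G(x)x$, where

$$\mathcal G(x)=G'(0)+\frac{(G(x)-G'(0)x)\,x^{T}}{x^Tx},\qquad\mathcal G(0)=G'(0).$$

This matrix function is continuous. Let $\varepsilon,\varepsilon_2>0$ be small numbers, specified below.

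Take a network for the $rm$ entries of $\mathcal G$ from the proof of Theorem 2. As in Lemma 3b), follow each entry by a multiplier (9) with $b=1$, all accelerated by a common factor $\gamma$. We arrange that the cascade settles to $\mathcal G$ within $\varepsilon_2$. Realize it by (7), accelerated by $\lambda$. The last multiplier for the entry $(i,j)$ contains the equations

$$\dot\eta=\lambda\big((\mathrm ik\omega-\gamma)\eta+\gamma v\big),\qquad
\dot q=\lambda\gamma(v\operatorname{Re}\eta-q),$$

and its output is $\hat{\mathcal G}_{ij}=q-h$. For each entry, append a copy driven by $x_j$:

$$\dot{\tilde\eta}=\lambda\big((\mathrm ik\omega-\gamma)\tilde\eta+\gamma vx_j\big),\qquad
\dot{\tilde q}=\lambda\gamma(v\operatorname{Re}\tilde\eta-\tilde q).$$

Let the new states start in the unit ball, and put $u_i=\sum_j(\tilde q_{ij}-hx_j)$. This is a two-rule controller of order $O(rm)$. The new states do not enter its other equations.

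Since $|v|\le M$ and $|x|\le1$ on $X$, we have $|\tilde\eta|\le M$ and $|\tilde q|\le M^2$ as long as $x\in X$. Thus $u$ is bounded and $x$ has a rate $R$, both independently of $\lambda$. Choose $\tau$ as in a). For large $\lambda$, Lemma 2 gives $|\eta|,|q|\le Q$, and $|\hat{\mathcal G}-\mathcal G(x)|<\varepsilon_2$ for $t\ge\tau$.

For each entry put $E=\tilde\eta-\eta x_j$ and $E'=\tilde q-qx_j$. Then

$$\dot E=\lambda(\mathrm ik\omega-\gamma)E-\eta\dot x_j,\qquad
\dot E'=\lambda\gamma(v\operatorname{Re}E-E')-q\dot x_j .$$

Let $W=\sum(M^2|E|^2+E'^2)$, the sum being over all entries. Using $2M|E||E'|\le M^2|E|^2+E'^2$, we obtain

$$\dot W\le-\lambda\gamma W+C_2\sqrt W\,|\dot x|. \tag{13}$$

The constant $C_2$, like $C_3$ and $C_4$ below, does not depend on $\lambda$. Also $u_i=(\hat{\mathcal G}x)_i+\sum_jE'_{ij}$, so

$$|u-G(x)|\le r\big(\varepsilon_2|x|+\sqrt W\big)\qquad(t\ge\tau). \tag{14}$$

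By (13), $\sqrt W=O(e^{-\lambda\gamma t/2}+1/\lambda)$. If $r\varepsilon_2<\varepsilon_1$ and $\lambda$ is large, the right side of (14) is at most $\varepsilon_1$. The argument of a) then shows that $x$ stays in $X$ and that eventually $|x|\le\varepsilon$.

From that time on, (14) gives

$$\dot x=Ax+o(|x|)+O\big(\varepsilon_2|x|+\sqrt W\big),$$

where the remainder estimates depend only on $f$ and $G$. Let $P>0$ solve $A^TP+PA=-I$. We can therefore fix $\varepsilon$ and $\varepsilon_2$, before constructing the controller, so small that

$$\frac{d}{dt}\,x^TPx\le-\tfrac12x^Tx+C_3W.$$

Since $|\dot x|=O(|x|+\sqrt W)$, (13) also yields

$$\dot W\le(C_4-\lambda\gamma)W+\tfrac14x^Tx.$$

For $\lambda\gamma>C_3+C_4$, the sum $x^TPx+W$ decays exponentially. So do $x$ and, by (14), $u$. ■

## V. Discussion

The following theorem shows that the main features of the construction are forced.

*Theorem 5 (Necessary Conditions):* Let $r\ge2$, $G(x)=|x|$, $\varepsilon<1/2$ and $R,\tau>0$. Suppose that a system (1) of order $n$, started from some fixed state, satisfies $|y(t)-G(x(t))|<\varepsilon$ for all $t\ge\tau$ and all inputs of rate $R$. Then

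- a) $n\ge(r-1)/2$;
- b) $(A_1,B_1)\ne(A_2,B_2)$, so in particular one rule does not suffice;
- c) for some constant input, the system has no globally attracting equilibrium.

*Proof:* a) If $2n+1<r$, there is $\bar x$ with $|\bar x|=1$, $B_1\bar x=B_2\bar x=0$ and $D\bar x=0$. The constant inputs $0$ and $\bar x$ admit the same output, although the values of $G$ differ by one.

b) Suppose that $A_j=A$ and $B_j=B$ for both rules. The last row of $\operatorname{adj}(sI-A)B$ has $r\ge2$ polynomial entries, so it annihilates some nonzero polynomial vector $N(s)$. Let $\phi\neq0$ be smooth and supported in $(1,2)$, and let $\phi_\beta(t)=\phi(\beta t)$. With $\partial=d/dt$, put

$$\bar x=\det(\partial I-A)N(\partial)\phi_\beta,\qquad
\bar\xi=\operatorname{adj}(\partial I-A)BN(\partial)\phi_\beta .$$

Then $\dot{\bar\xi}=A\bar\xi+B\bar x$, $\bar\xi(0)=0$, and the last coordinate of $\bar\xi$ vanishes identically.

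Let $s^k$ be the lowest power that occurs in $\det(sI-A)N(s)$. As $\beta\to0$, $\max|\bar x|$ has exact order $\beta^k$, while $\dot{\bar x}=O(\beta^{k+1})$. Scale $\bar x$ and $\bar\xi$ so that $\max|\bar x|=1$. For small $\beta$, the input $\bar x$ has rate $R$ and vanishes on $[0,\tau]$.

If $\xi$ is a solution for the zero input, then $\xi\pm\bar\xi$ are solutions for $\pm\bar x$, because the premise variable is unchanged. Their outputs satisfy

$$y_++y_-=2y_0. \tag{15}$$

At a time when $|\bar x|=1$, we have $y_\pm>1/2>y_0$, a contradiction.

c) Suppose that every constant input $x$ has a globally attracting, hence unique, equilibrium $\xi^*(x)$. The output there is within $\varepsilon$ of $G(x)$. Freeze $z$ at its value in $\xi^*(0)$. The equilibria with this value of $z$ are the solutions of $n+1$ affine equations in the $n+r$ unknowns $(\xi,x)$. They therefore contain a line through $(\xi^*(0),0)$.

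By uniqueness, $x$ is not constant on this line. The two points of the line with $|x|=1$ give (15) again, and the same contradiction. ■

Part b) identifies a role of the linear consequents that the memoryless theorem of [2] does not reveal. With many rules, equal slopes suffice. With two rules they fail at every order, while unequal slopes give universality.

The disturbance allowed in Definition 1 has two consequences. First, sufficiently small errors in the consequent coefficients are harmless, because the state is bounded. Second, for fixed premises, an Euler polygon with a small step solves (1) with a small disturbance. Theorem 2 thus also holds for the discrete-time two-rule systems obtained by sufficiently fast Euler sampling.

The results have limits. They concern systems with internal state and do not determine the rule count of memoryless systems. The bound on the input rate is essential, since over a very short time the output responds almost affinely to the input. The internal state of our controllers keeps oscillating even when the plant state and the control converge to zero.

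We also give no bounds on $M$, $\omega$, $\lambda$ or $1/\delta_0$. In Theorem 2 the information about $G$ is stored in the precision of the coefficients, as in other universal formulas of fixed size. Theorem 1 avoids this encoding at the price of a larger order.

## VI. Numerical Example

*Example:* How many rules suffice to follow $e^{x_1+x_2}$ on $[-0.5,0.5]^2$ with error less than 0.1, for inputs of a given rate? For memoryless systems, the best sufficient bound computed in [2] is 654 481 rules.

*Solution:* Put $s=x_1+x_2$. According to [2], the polynomial

$$P_3=\frac{191}{192}+s+s^2\Big(\frac{13}{24}+\frac s6\Big)$$

has error less than 0.071. It requires two multiplications. Theorem 1, applied with error 0.029, gives a dynamic system with two fuzzy sets, two rules and order 13.

The form of the rules is already visible for a single product $x_1x_2$ on $[-1,1]^2$. Put $v_j=(-1)^jM$. By (7) and (9), Rule #$j$ is

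$$\text{IF } z \text{ is } \mathcal F_j \text{ THEN }\quad
\left\{\begin{aligned}
\dot\zeta&=\lambda\big(\mathrm i\omega\zeta+v_j(x_1+2-p)\big),\\
\dot\eta&=\lambda\big((\mathrm i\omega-1)\eta+v_jx_2\big),\\
\dot p&=\lambda(v_j\operatorname{Re}\zeta-p),\\
\dot q&=\lambda(v_j\operatorname{Re}\eta-q),\\
\dot z&=\lambda\omega^2(2\operatorname{Re}\zeta-v_j),
\end{aligned}\right.$$

with output $y=q-2x_2$. The parameters $M$, $\omega$ and $\lambda$ are taken large, in this order. The system for $P_3$ has two such blocks $(\zeta,\eta,p,q)$, one with twice the frequency of the other. They share the premise variable $z$.

## VII. Conclusions

For continuous-time TS systems with linear state-space consequents, we have determined the exact number of rules needed for universal approximation of rate-limited inputs after a transient. Our contribution has three parts:

1. two rules, one premise variable and $O(r+m)$ states suffice for every continuous function on a cube and every accuracy, with consequents that depend on the premises only through their margin;
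2. two-rule systems approximate arbitrary continuous dynamics on a cube and replace any continuous globally stabilizing state feedback semiglobally, with practical convergence in general and exponential convergence under the assumptions of Theorem 4b);
3. two rules, unequal slopes and an order linear in $r$ are necessary.

For dynamic TS systems, therefore, accuracy forces no growth in either the number of rules or the number of states. A lower bound that grows with the accuracy must involve another resource, such as gain, bandwidth or numerical precision.
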